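# Selecting Near-Optimal Kernel Learners: Nearly Tight Regret in Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of choosing, among $M$ kernel learners, one whose validation loss after training on $N$ examples is nearly the smallest. The examples are i.i.d. from an arbitrary distribution, the kernels are bounded, the regularization weight is fixed, and $2\le M\le N$. A selection algorithm accesses the kernels only by evaluating entries of their Gram matrices, and cost is the number of evaluations. Brute force costs $\Theta(MN^2)$. For kernel ridge regression we give an algorithm of cost $MN^2/(\log N)^{4-o(1)}$, with no assumption on learning curves or spectra.

We further show that the exponent 4 is optimal. In the worst case, every adaptive randomized algorithm that selects correctly with probability $2/3$ spends $MN^2/(\log N)^{4+o(1)}$ evaluations on suboptimal learners. This lower bound also holds for support vector machines and logistic regression, even when one learner has almost zero validation loss and the others do almost no better than predicting zero.

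## 1 Introduction

Our aim is to determine how much cheaper it is to choose among learners than to train them all. Suppose a practitioner has $N$ training examples, $N$ validation examples and $M$ candidate kernels. She wants the kernel that will validate best after training on all the data. Training every candidate takes on the order of $MN^2$ kernel evaluations, almost all of them spent on models she will discard.

Sabharwal, Samulowitz and Tesauro [14] formalized this waste as the *regret* of a selection procedure. Their algorithm, DAUB, trains learners on growing subsets and extrapolates their learning curves. They proved that its regret is asymptotically negligible compared with brute force. The proof assumes that expected accuracies are observed exactly, and that the curves are non-decreasing, concave and fixed as $N$ grows. Their lower bound applies to procedures that see only these curves.

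This leaves two questions. Is sub-linear regret possible for an actual learning algorithm, on every distribution? Shape assumptions do fail in practice [21]. And could a procedure that looks inside the learners save much more, say a factor $N^{0.1}$? All the data are available, so such a procedure need not restrict itself to training on subsets.

Our contributions are as follows. First, we formulate selection for kernel learners with unrestricted adaptive access to the Gram matrices. Second, we present an algorithm, LETS (Loss Estimation by Trimming and Sparsification). For i.i.d. data, any bounded kernel and a fixed regularization weight, it estimates the validation error of kernel ridge regression from $N^2/(\log N)^{4-o(1)}$ entries. Third, we prove a matching lower bound on regret, which extends to every convex margin loss that rewards some positive margin. For ridge regression, the best possible saving over brute force is therefore a factor $\log^4N$, up to powers of $\log\log N$.

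The closest work on kernel evaluations concerns *training*. Cesa-Bianchi, Mansour and Shamir [5] and Fernández, Woodruff and Yasuda [6] prove lower bounds for producing a predictor or its coefficients. We borrow their device of hiding examples in random clusters. That device alone does not make selection hard, because a few rows reveal the cluster statistics. Backurs, Indyk and Schmidt [2] prove conditional hardness at high precision, whereas our bound is unconditional and holds at constant precision. Nyström methods [11, 13] read roughly $N$ times the effective dimension many entries, which is quadratic in the worst case considered here.

A second line of work predicts accuracy from a small sample. Kong and Valiant [8] use polynomial approximation to estimate learnability from sublinearly many examples, under assumptions on the covariates. Wang and Xu [20] quantify the instability of extrapolating ridge bias curves. Without further assumptions, a small sample cannot solve our problem (Remark 1).

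Finally, our techniques draw on quantum query complexity. Sparsifying a vector between matrix multiplications appears in [4, 9]. Encoding a product of orthogonal matrices in a linear system goes back to [7], and gives query lower bounds for sparse matrix functions in [10]. Our hard problem is a relative of $k$-fold Forrelation [1] with random rotations [16]. The lower bounds of [3, 15] concern a gap of $2^{-O(k)}$, while we need a gap near one for $k$ of order $\log N$. We prove such a bound directly, by a contraction argument in the spirit of Oliveira's analysis of Kac's walk [12].

## 2 Cost-Sensitive Kernel Selection

Let $(z_j,y_j)$, $j\in[2N]$, be i.i.d. examples with $y_j\in\{-1,1\}$. The training indices are $T=[N]$, and the remaining indices form the validation set $V$. Fix $\kappa>0$ and a convex loss $\varphi:\mathbb R\to[0,\infty)$.

Learner $C_i$, for $i\in[M]$, has a feature map $\psi_i$ into a Hilbert space, with $\|\psi_i(z)\|^2\le\kappa$. Its predictor and validation loss are

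$$
w_i=\arg\min_w\ \sum_{j\in T}\varphi\big(y_j\langle w,\psi_i(z_j)\rangle\big)+\|w\|^2,
\qquad
e_i=\frac1N\sum_{j\in V}\varphi\big(y_j\langle w_i,\psi_i(z_j)\rangle\big).
$$

The squared loss $\varphi(t)=(1-t)^2$ gives kernel ridge regression. The hinge and logistic losses give the SVM and logistic regression, without intercept. Any other fixed regularization weight is covered by rescaling $\psi_i$ and $\kappa$.

An *instance* consists of the distribution and the feature maps. A selection algorithm knows the labels. It obtains all other information through *kernel evaluations* $\langle\psi_i(z_j),\psi_i(z_{j'})\rangle$, which it chooses adaptively and receives exactly.

**Definition 1.** Learner $C_i$ is *$\Delta$-suboptimal* if $e_i\ge\min_{i'}e_{i'}+\Delta$, and *$\Delta$-optimal* otherwise.

**Definition 2.** The *cost* of a run is its number of kernel evaluations. Its *$\Delta$-regret* is the number of evaluations spent on $\Delta$-suboptimal learners.

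**Definition 3 (Cost-Sensitive Kernel Selection Problem).** $R_\varphi(N,M,\Delta)$ is the least $R$ for which some randomized algorithm, on every instance, returns a $\Delta$-optimal learner with $\Delta$-regret at most $R$, with probability at least $2/3$.

Throughout, $\kappa$, $\varphi$ and $\Delta$ are fixed, implied constants may depend on them, and $N$ is large. We write

$$L=\ln N,\qquad \ell=\lceil\ln L\rceil,\qquad \Lambda=L^8 .$$

"With high probability" means probability $1-o(1)$, uniformly over instances.

**Remark 1.** No strategy confined to $o(N)$ examples solves this problem in general. Take the squared loss and $\kappa=1$. The scalar feature $y/\sqrt N$ gives validation loss $1/4$. Now replace the feature by $1$, independently with probability $10/N$ for each example. With probability above $0.95$, at least five training examples are affected and the loss exceeds $0.7$. An algorithm that touches $o(N)$ examples cannot tell these two kernels apart.

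## 3 The LETS Algorithm

Consider one kernel and the squared loss. Let $K=XX^\top$ be the Gram matrix of all $2N$ examples, where $X$ has rows $x_i\in\mathbb R^{2N}$. For an index set $S$, let $A_S=\sum_{i\in S}x_ix_i^\top$ and let $\Pi_S$ be the coordinate projection. Inverses of submatrices are padded with zeros.

Training on $S$ leaves the residuals and conditional kernel

$$
r(S)=y-K(I+K_{SS})^{-1}y,\qquad
K^S=K-K(I+K_{SS})^{-1}K=X(I+A_S)^{-1}X^\top .
$$

The validation loss is $e=\|\Pi_Vr(T)\|^2/N$. Completing the square in the training objective shows that, for disjoint $S$ and $U$,

$$
r(S\cup U)=r(S)-K^S\,\Pi_U(I+\Pi_UK^S\Pi_U)^{-1}\Pi_U\,r(S). \tag{1}
$$

Thus we may train on $S$ first and then continue with kernel $K^S$ and labels $r(S)$.

LETS multiplies by $K$ only after sparsifying. A *mask of rate $q$* contains each index independently with probability $q$. To *$(h,q)$-sparsify* a vector, keep its $h$ entries of largest magnitude. Divide each other entry by $q$ if its index lies in the mask, and set it to zero otherwise. Multiplying the result by $K$ requires only the columns in its support.

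The parameters are

$$
p=\frac{\ell^{10}}{L^2},\quad
m=\lceil1+6\log_2\Lambda\rceil,\quad
m'=\lceil\log_2(m\Lambda^m)\rceil,\quad
t=2+25\kappa(mm'+1),\quad
\beta=\frac{225\,t}{p}.
$$

Here $m=O(\ell)$ and $t=O(\ell^3)$. Chebyshev approximation gives a polynomial $P$ of degree $k=O(\sqrt\beta\,\ell)=O(L/\ell^{5/2})$ with $|P(x)-1/(1+x)|\le\Lambda^{-4}$ on $[0,\beta]$.

> **Algorithm 1: Loss Estimation by Trimming and Sparsification**
>
> 1. Let $S_0$ be the first $\lceil N/L^5\rceil$ training indices, and read their columns. Replace $(K,y,T)$ by $(K^{S_0},r(S_0),T\setminus S_0)$. An entry of the new $K$ costs one evaluation.
>
> 2. Draw independent subsets $S_1,S_2\subseteq T$ of rate $p$. Put $S=S_1\cup S_2$ and read $K_{SS}$.
>
> 3. Define
> $$B=\frac pt\,\Pi_T\big(K-K(tI+K_{S_1S_1})^{-1}K\big)\Pi_T,\qquad \theta_i=\big((B/4)^{2m}\big)_{ii}.$$
> Draw masks, shared by all $i$, that determine sparsified estimates $\hat\theta_i$. Let $E=\{i\in T:\hat\theta_i\ge\frac32\Lambda^{-2}\}$ and $\Pi=\Pi_{T\setminus(S\cup E)}$. Membership in $E$ is computed only on demand.
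>
> 4. Compute two independent estimates $\hat\rho_1,\hat\rho_2$ of
> $$\rho=\Pi_V\big(I-K^S\,\Pi\,P(\Pi K^S\Pi)\,\Pi\big)\,r(S),$$
> sparsifying with a fresh mask before every multiplication by $K$ or $\Pi$. Return $\langle\hat\rho_1,\hat\rho_2\rangle/N$.

The sparsification parameters are set in the proof of Theorem 1. All proofs appear in the Appendix.

### 3.1 Theoretical Support for LETS

Sparsification is unbiased. It inflates the norm of a vector, but spreads the noise over nearly $N$ directions. An inner product therefore survives almost $\log N$ successive sparsifications. A polynomial of this degree inverts a matrix of condition number almost $\log^2N$. Reaching that condition number calls for training on about $N/\log^2N$ examples, whose Gram matrix has about $N^2/\log^4N$ entries.

#### 3.1.1 Obtaining a Well-Conditioned System

The obstacle is that a random subset of this size misses some clusters of similar examples. Each missed cluster leaves a large eigenvalue, at which $P$ is enormous. Covering every cluster would enlarge the subset by a factor $\log N$.

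LETS instead deletes the examples with substantial weight on these eigenvalues, as measured by $\theta_i$. Each example is deleted with very small probability, so the validation loss barely changes (Lemmas 2 and 3). On the remaining examples the troublesome directions are spread thinly, and the second sample $S_2$ controls all of them (Lemma 4). Listing the deleted examples would be too expensive, but Step 4 asks only about the few examples that it samples.

**Theorem 1.** *For the squared loss and every instance, LETS makes $O(N^2\ell^{20}/L^4)$ kernel evaluations and, with high probability, returns the validation loss to within $L^{-2}$.*

#### 3.1.2 Bounding Regret

To select a learner, run a knockout tournament. In round $j$, each survivor is scored by the median of $2j-1$ fresh runs of LETS, and the lower score in each pair advances.

**Theorem 2 (Sub-Linear Regret).** *For the squared loss, every fixed $\Delta>0$ and $2\le M\le N$, the tournament returns a $\Delta$-optimal learner with high probability. Its cost, and hence its regret, is*

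$$O\!\left(\frac{MN^2(\log\log N)^{20}}{\log^4N}\right).$$

For example, choosing among $(\log N)^{3.9}$ kernels takes asymptotically fewer evaluations than forming the winner's Gram matrix.

#### 3.1.3 Tightness of Bounds

**Theorem 3 (Lower Bound).** *Let $\varphi\ge0$ be convex, and let $0<\Delta<\varphi(0)-\inf_{t>0}\varphi(t)$. There is $c>0$ such that the following holds for all large $N$ and $2\le M\le N$. For every randomized algorithm there is an instance on which, with probability at least $2/5$, it either returns a $\Delta$-suboptimal learner or has $\Delta$-regret greater than*

$$\frac{c\,MN^2}{\log^4N\,(\log\log N)^6}.$$

The hard kernels connect two groups of informative examples through a chain of $\Theta(\log N)$ rotations. Depending on the product of the rotations, the two groups either reinforce or cancel each other. The chain contains $D\approx N/\log^2N$ small hidden blocks. We show that an algorithm must read a constant fraction of them (Lemma 6), at a price of order $D$ evaluations each (Lemma 8).

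Theorems 2 and 3 together give our main result.

**Corollary 1.** *For the squared loss, every fixed $\Delta\in(0,1)$ and $2\le M\le N$,*

$$R_\varphi(N,M,\Delta)=\frac{MN^2}{(\log N)^{4+o(1)}}.$$

## 4 Conclusion

For ridge regression with bounded kernels, fixed regularization and i.i.d. data, sub-linear regret in kernel evaluations requires no assumption on learning curves. The optimal saving is a factor $(\log N)^{4+o(1)}$. In the same model, no procedure saves more for SVMs or logistic regression. Polynomial savings must therefore come from properties of the data, or from access to the kernel beyond its values.

Several questions remain. LETS saves kernel evaluations, but we do not claim that it saves running time, and its advantage is asymptotic. Our results concern validation loss rather than zero-one accuracy. The matching upper bound covers only the squared loss, so the optimal regret for SVMs may be closer still to brute force.

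## References

[1] S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. *STOC*, 2015.

[2] A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. *NIPS*, 2017.

[3] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.

[4] S. Bravyi, D. Gosset, D. Grier, and L. Schaeffer. Classical algorithms for Forrelation. arXiv:2102.06963.

[5] N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. *COLT*, 2015.

[6] M. Fernández, D. P. Woodruff, and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.

[7] A. Harrow, A. Hassidim, and S. Lloyd. Quantum algorithm for linear systems of equations. *Physical Review Letters*, 103, 2009.

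[8] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[9] L.-H. Lim and J. Weare. Fast randomized iteration: Diffusion Monte Carlo through the lens of numerical linear algebra. *SIAM Review*, 59, 2017.

[10] A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. *STOC*, 2024.

[11] C. Musco and C. Musco. Recursive sampling for the Nyström method. *NIPS*, 2017.

[12] R. I. Oliveira. On the convergence to equilibrium of Kac's random walk on matrices. *Annals of Applied Probability*, 19, 2009.

[13] A. Rudi, L. Carratino, and L. Rosasco. FALKON: An optimal large scale kernel method. *NIPS*, 2017.

[14] A. Sabharwal, H. Samulowitz, and G. Tesauro. Selecting near-optimal learners via incremental data allocation. *AAAI*, 2016. arXiv:1601.00024.

[15] A. Sherstov, A. Storozhenko, and P. Wu. An optimal separation of randomized and quantum query complexity. *STOC*, 2021.

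[16] A. Tal. Towards optimal separations between quantum and randomized query complexities. *FOCS*, 2020.

[17] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 3, 2011.

[18] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Z. Wang and X. Xu. How much is left to learn? Predicting model accuracy beyond the learning curve. arXiv:2612.50236.

[21] C. Yan, F. Mohr, and T. Viering. LCDB 1.1: A database illustrating learning curves are more ill-behaved than previously thought. arXiv:2505.15657.

## A Appendix: Proof Details

### A.1 Upper Bound

We use three standard facts. Write $\|F\|$ for the operator norm of a matrix and $|F|$ for its largest row norm. Let $\mathcal E$ be a diagonal matrix with independent mean-zero entries in $[-1,1]$.

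**(F1)** Draw a fixed number of matrices, uniformly without replacement, from a list of positive semidefinite $n\times n$ matrices of norm at most $a$. If their sum has expectation $I$, then it is $\succeq I/2$ with probability at least $1-ne^{-1/(8a)}$ [17, Theorem 2.2].

**(F2)** For fixed $F,G$ with at most $2N$ rows and columns,
$$\mathbb E\|F^\top\mathcal EG\|=O(\sqrt L)\,\big(|F|\,\|G\|+\|F\|\,|G|\big).$$
This is symmetrization followed by [18, Theorem 4.1.1].

**(F3)** If $C$ has zero diagonal and $\mathcal E'$ is an independent copy of $\mathcal E$, then $\mathbb E\|F^\top\mathcal EC\mathcal EF\|\le4\,\mathbb E\|F^\top\mathcal E'C\mathcal EF\|$. This is decoupling [19, Section 6.1].

**Lemma 1.** *With probability $1-N^{-\omega(1)}$ over the data, the problem produced by Step 1 satisfies*

$$K_{ii}\le\kappa,\qquad\|K\|\le\Lambda,\qquad\|y\|^2\le\Lambda N. \tag{2}$$

*Its validation loss is unchanged.*

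*Proof.* The last claim is (1), and the diagonal bound holds because $K^{S_0}\preceq K$.

Condition on the unordered collection of examples. Then $S_0$ is a uniform subset of size $s=\lceil N/L^5\rceil$. Put $A=A_{[2N]}$ and $\Sigma=\frac s{2N}A+L^2I$. Apply (F1) to the matrices $\Sigma^{-1/2}(x_ix_i^\top+L^2I/s)\Sigma^{-1/2}$, whose norms are at most $(\kappa+1)/L^2$. With the stated probability, $A_{S_0}+L^2I\succeq\Sigma/2$. Hence $A\preceq4L^7(I+A_{S_0})$, and $\|K^{S_0}\|\le4L^7$.

The ridge solution $w$ on $S_0$ satisfies $w^\top(I+A_{S_0})w\le s$. So $\|Xw\|^2\le4L^7s$, which bounds the new labels $y-Xw$. ∎

From now on $K,X,y,T$ refer to the new problem, and we assume (2). Every ridge solution has $\|w\|\le\|y\|$, so

$$\|r(U)\|\le2\Lambda\sqrt N\qquad\text{for all }U\subseteq T. \tag{3}$$

**Lemma 2.** *For every $i\in T$, $\Pr(\theta_i\ge\Lambda^{-2})\le\Lambda^{-10}$.*

*Proof.* Let $\xi_j$ indicate $j\in S_1$. Put

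$$\Sigma=tI+pA_T,\qquad u_j=\Sigma^{-1/2}x_j,\qquad Z=\sum_{j\in T}(p-\xi_j)u_ju_j^\top .$$

Then $\|u_j\|^2\le\kappa/t$ and $p\sum_ju_ju_j^\top\preceq I$. Moreover,

$$B=p\,\Pi_TX(tI+A_{S_1})^{-1}X^\top\Pi_T=Y(I-Z)^{-1}Y^\top,$$

where $Y=\sqrt p\,\Pi_TX\Sigma^{-1/2}$ is deterministic and $\|Y\|\le1$. We always have $\|(I-Z)^{-1}\|\le\|\Sigma\|/t\le\Lambda$.

Write $\|f\|_2^2=\mathbb E\|f(\xi)\|^2$. We claim that every vector-valued polynomial $f$ of degree at most $mm'$ satisfies

$$\|Zf\|_2\le\tfrac12\|f\|_2 . \tag{4}$$

Let $s=\sqrt{p(1-p)}$, and expand $f=\sum_Jf_J\chi_J$ in the orthonormal basis $\chi_J=\prod_{j\in J}(\xi_j-p)/s$. The product $(\xi_j-p)\chi_J$ equals $s\chi_{J\cup j}$ if $j\notin J$, and $s\chi_{J\setminus j}+(1-2p)\chi_J$ otherwise. So multiplication by $-Z$ is the sum of a degree-lowering operator, its adjoint, and a degree-preserving operator.

The $J$-th coefficient of the lowered polynomial is $s\sum_{j\notin J}u_j\langle u_j,f_{J\cup j}\rangle$. Its squared norm is at most $\sum_{j\notin J}\langle u_j,f_{J\cup j}\rangle^2$. Summing over $J$ shows that, on degrees up to $mm'+1$, the lowering operator has norm at most $\sqrt{\kappa(mm'+1)/t}\le1/5$. The degree-preserving operator has norm at most $\kappa mm'/t\le1/25$. This proves (4).

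Let $f^{(0)}$ be the $i$-th coordinate vector, and let $f^{(a+1)}=Y\sum_{b<m'}Z^bY^\top f^{(a)}$. For $a\le m$, the polynomial $f^{(a)}$ has degree at most $am'$, and (4) gives $\|f^{(a)}\|_2\le2^a$. For $a<m$,

$$\|Bf^{(a)}-f^{(a+1)}\|_2=\|Y(I-Z)^{-1}Z^{m'}Y^\top f^{(a)}\|_2\le\Lambda\,2^{a-m'}.$$

Telescoping with $\|B\|\le\Lambda$ gives $\|B^mf^{(0)}\|_2\le2^m+m\Lambda^m2^{-m'}\le2^{m+1}$. Thus $\mathbb E\theta_i\le4^{1-m}\le\Lambda^{-12}$, and Markov's inequality finishes the proof. ∎

**Lemma 3.** *With high probability, every $E'\subseteq\{i\in T:\theta_i\ge\Lambda^{-2}\}$ satisfies*
$$\|r(T)-r(T\setminus E')\|\le2\Lambda^{-2}\sqrt N .$$

*Proof.* Let $\alpha=(I+K_{TT})^{-1}y$. It does not depend on $S_1$, and $\|\alpha\|^2\le\Lambda N$. By Lemma 2 and Markov's inequality, with probability at least $1-1/\Lambda$, every such $E'$ has $\|\alpha_{E'}\|\le\Lambda^{-4}\sqrt N$.

Put $U=T\setminus E'$ and $\alpha'=(I+K_{UU})^{-1}y$. Then $\alpha'-\alpha_U=(I+K_{UU})^{-1}K_{UE'}\alpha_{E'}$. Hence $\|\alpha-\alpha'\|\le(1+\Lambda)\|\alpha_{E'}\|$. The two residual vectors differ by $K(\alpha-\alpha')$. ∎

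**Lemma 4.** *Fix $S_1$ and a set $E$ containing every $i$ with $\theta_i>2\Lambda^{-2}$. With high probability over $S_2$, $\|\Pi K^S\Pi\|\le\beta$.*

*Proof.* The vectors $x_i'=(tI+A_{S_1})^{-1/2}x_i$, $i\in T$, have Gram matrix $B/p$ and norms at most one. Write $x_i'=o_i+f_i$, where $o_i$ is the projection onto the eigenvectors of $\sum_{j\in T}x_j'x_j'^\top$ with eigenvalue above $4/p$. For $i\in U=T\setminus E$,

$$\|o_i\|^2=\frac1p\big(B\,\mathbf 1[B>4]\big)_{ii}\le\frac{4\theta_i}p\le\eta,\qquad\text{where }\eta=\frac8{p\Lambda^2}.$$

Let $O$ and $F$ have rows $o_i$ and $f_i$ for $i\in U$, and let $\tilde O=O(I+pO^\top O)^{-1/2}$. Then

$$\|\tilde O\|\le p^{-1/2},\qquad|\tilde O|\le\sqrt\eta,\qquad\|F\|\le2p^{-1/2},\qquad|F|\le1 .$$

Let $D$ be the diagonal indicator of $S_2\cap U$, and let $\mathcal E=D-pI$. We first show that, with high probability,

$$\|\tilde O^\top\mathcal E\tilde O\|\le\tfrac12,\qquad\|F^\top D\tilde O\|\le4 . \tag{5}$$

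By (F2), the first norm has expectation $O(\sqrt{L\eta/p})=o(1)$. For the second, $\|pF^\top\tilde O\|\le2$. It therefore suffices to show that $\|\tilde O^\top\mathcal EFF^\top\mathcal E\tilde O\|\le4$.

The diagonal of $FF^\top$ contributes at most $\|\tilde O^\top\mathcal E^2\tilde O\|$. This is at most $1+o(1)$ with high probability, by (F2) applied to $\mathcal E^2-\mathbb E\mathcal E^2$.

Let $C$ be the off-diagonal part of $FF^\top$, so that $\|C\|\le4/p$. Put $G=C\mathcal E\tilde O$. Then $\|G\|\le4p^{-3/2}$. Each row of $G$ has the form $\sum_j\mathcal E_{jj}a_j$, with fixed vectors satisfying $\sum_j\|a_j\|^2\le16\eta/p^2$. The bounded differences inequality and a union bound give $\mathbb E|G|=O(\sqrt{L\eta}/p)$. By (F3) and (F2), the off-diagonal contribution has expectation

$$O(L\sqrt\eta\,p^{-3/2})=O(L^5/\Lambda)=o(1).$$

This proves (5).

Now take any vector $w$. Put $v=(I+pO^\top O)^{1/2}w$ and $J^2=\|w\|^2+\|D(O+F)w\|^2$. The first inequality in (5) gives

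$$\tfrac12\|v\|^2\le\|w\|^2+\|DOw\|^2,\qquad\|DOw\|^2\le\tfrac32\|v\|^2 .$$

The second then gives

$$\|DOw\|^2=\langle DOw,D(O+F)w\rangle-\langle D\tilde Ov,Fw\rangle\le\big(\sqrt{3/2}+4\big)\|v\|J .$$

Since $\|w\|^2\le\|v\|J$, we obtain $\|v\|\le13J$. Hence $\|(O+F)w\|\le15J/\sqrt p$. In the original coordinates, this says

$$A_U\preceq\frac{225}p\,(tI+A_{S_1}+A_{S_2})\preceq\beta(I+A_S),$$

which implies the lemma. ∎

Call a random map $v\mapsto\hat v$ a *$(\sigma,\tau)$-sampler* for a matrix $G$ if, for every $v$,

$$\mathbb E\hat v=Gv,\qquad\mathbb E\|\hat v\|^2\le\sigma^2\|v\|^2,\qquad\operatorname{Cov}(\hat v)\preceq\tau\sigma^2\|v\|^2I .$$

Exact multiplication by $G$ is a $(\|G\|,0)$-sampler.

**Lemma 5.** *An $(h,q)$-sparsification is a $(q^{-1/2},1/h)$-sampler for $I$. The composition of two independent samplers has parameters $(\sigma_1\sigma_2,\tau_1+\tau_2)$. Their sum has parameters $(\sigma_1+\sigma_2,\max\{\tau_1,\tau_2\})$.*

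*Proof.* An entry outside the $h$ largest has square at most $\|v\|^2/h$, and entries are sampled independently. This gives the first claim. For a composition, the second matrix has norm at most $\sigma_2$. The law of total covariance then bounds the covariance by $(\tau_1+\tau_2)\sigma_1^2\sigma_2^2\|v\|^2I$. For a sum, use Minkowski's inequality and additivity of covariances. ∎

**Proof of Theorem 1.** *Step 3.* Apply $(B/4)^{2m}$ to the $i$-th coordinate vector and take entry $i$. Before each of the $O(m)$ multiplications by $K$, perform an $(h_1,L^{-7})$-sparsification with its own mask. All other matrices involved are known after Step 2.

By Lemma 5, the estimate is unbiased and has variance $e^{O(\ell^2)}/h_1$. For a suitable $h_1=e^{O(\ell^2)}$, it is within $\Lambda^{-2}/2$ of $\theta_i$ with probability at least $0.9$. Let $\hat\theta_i$ be the median of $O(L)$ independent repetitions.

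We use the same $O(Lm)$ masks for every $i$. A union bound needs no independence across $i$, so with high probability all the $\hat\theta_i$ have this accuracy. In that case

$$\{i:\theta_i>2\Lambda^{-2}\}\subseteq E\subseteq\{i:\theta_i\ge\Lambda^{-2}\}.$$

The set $E$ is determined by $S_1$ and these masks. It is independent of $S_2$ and of the masks in Step 4. Reading the columns in the shared masks costs $O(\ell N^2/L^6)$. Each membership test then costs $O(Lmh_1N)=Ne^{O(\ell^2)}$.

*Bias.* By Lemma 4, (1) and (3), the vector $\rho$ is within $2\Lambda^{-2}\sqrt N$ of $\Pi_Vr(T\setminus(E\setminus S))$. By Lemma 3, it is within $4\Lambda^{-2}\sqrt N$ of $\Pi_Vr(T)$. Using (3) again, $\|\rho\|^2/N=e+O(1/\Lambda)$.

*Step 4.* Evaluate $P$ by Horner's rule. Use $(\lceil qN\rceil,q)$-sparsification with $q=e^{-c\ell^2}$, for a large constant $c$. There are $O(k)$ sparsifications, each leaving $O(qN)$ entries. Each entry requires a column of $K$ or a membership test. For large $c$, the total cost is at most $N^2/L^5$.

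Since $P$ is bounded by $2$ on $[0,1]$, its coefficients have absolute sum $e^{O(k)}$. By Lemma 5, the map $y\mapsto\hat\rho_1$ is a sampler with

$$\sigma=e^{O(k\ell^2)}=e^{O(L/\sqrt\ell)}=N^{o(1)},\qquad\tau=O\big(k/(qN)\big)=N^{-1+o(1)} .$$

Let $\Gamma$ be its covariance. Then $\langle\hat\rho_1,\hat\rho_2\rangle$ has mean $\|\rho\|^2$ and variance

$$2\rho^\top\Gamma\rho+\operatorname{tr}\Gamma^2\le3\tau\sigma^4\|y\|^4=N^{1+o(1)}.$$

Chebyshev's inequality gives the claimed accuracy.

Steps 1 and 2 cost $O(N^2/L^5)$ and $O(p^2N^2)$, and the latter dominates all other costs. To make the bound deterministic, abort if a random set exceeds twice its expected size. This has probability $o(1)$. ∎

**Proof of Theorem 2.** Since $M\le N$, with high probability (2) holds for all kernels. Condition on such data. Runs of LETS are then independent, and each fails with probability at most some $\delta=o(1)$. A median in round $j$ fails with probability at most $(4\delta)^j$.

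In each round, consider only the match of the best survivor. With probability at least $1-2\sum_{j\ge1}(4\delta)^j$, both scores are accurate in all these matches. The best surviving loss then increases by at most $2L^{-2}$ per round, and by $o(1)$ in total. The number of runs is $O(\sum_jjM2^{-j})=O(M)$. ∎

### A.2 Lower Bound

Notation introduced in this subsection is local to it. Let $b=1000$ and $k=\lceil12\log_2N\rceil$. Let $d\in[\sqrt N,N]$ be a multiple of $b$, and divide the coordinates of $\mathbb R^d$ into groups of size $b$. Draw the following independently:

- Haar orthogonal $d\times d$ matrices $H_1,\dots,H_k$;
- block-diagonal matrices $O_1,\dots,O_k$ with independent Haar orthogonal $b\times b$ blocks;
- a uniform vector $u$ on the sphere of radius $\sqrt d$, and a standard Gaussian vector $\xi$.

There are $D=kd/b$ blocks in total. Put

$$v=O_kH_k\cdots O_1H_1u,\qquad\tilde u=\pm v+N^{-4}\xi .$$

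**Lemma 6.** *Suppose an algorithm is given $u$, $\tilde u$ and all the $H_i$, and adaptively reads at most $D/(4b)$ blocks. Its acceptance probabilities under the two signs differ by $o(1)$.*

*Proof.* Fix the algorithm's coins, $u$ and the $H_i$. For a set $R$ of blocks, let $f_R$ indicate that the algorithm reads exactly $R$ and accepts. This depends only on $\tilde u$ and the blocks in $R$, and $\sum_Rf_R\le1$.

For a starting vector $s$, put $v_0=s$, $a_i=H_iv_{i-1}$ and $v_i=O_ia_i$. Let $G$ be the density of $N^{-4}\xi$, and define

$$\Phi(s)=\sum_R\mathbb E_O\int f_R\,G(\tilde u-v_k)\,d\tilde u .$$

The algorithm receives $u$ whatever $s$ is. The two acceptance probabilities are $\Phi(u)$ and $\Phi(-u)$.

*A derivative formula.* Fix $R$, its blocks and $\tilde u$. Let $W_i(a)$ be the subspace spanned by the coordinates of the read blocks of $O_i$ and the restrictions of $a$ to its unread blocks. Let $P_i(a)$ be the orthogonal projection onto $W_i(a)$.

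Averaging over the unread blocks of $O_i$, define recursively

$$F_k(x)=G(\tilde u-x),\qquad\bar F_i(a)=\mathbb E\,F_i(O_ia),\qquad F_{i-1}(x)=\bar F_i(H_ix).$$

The function $\bar F_i$ is invariant under rotations within each unread block. Its gradient at $a$ therefore lies in $W_i(a)$, so

$$\nabla\bar F_i(a)=P_i(a)\,\mathbb E\big[O_i^\top\nabla F_i(O_ia)\big].$$

Iterating, the derivative of $F_0$ in a direction $\delta$ is $\mathbb E\langle\nabla F_k(v_k),J_R\delta\rangle$, where

$$J_R=O_kP_k(a_k)H_k\cdots O_1P_1(a_1)H_1 .$$

Since $\sum_Rf_R\le1$ and $\int\|\nabla G\|\le N^4\sqrt d$,

$$|\partial_\delta\Phi(s)|\le N^4\sqrt d\;\mathbb E_O\max_{|R|\le D/(4b)}\|J_R\delta\| . \tag{6}$$

The right side does not depend on the algorithm.

*Contraction.* Fix $s\ne0$ and $\delta\perp s$, and let the $H_i$ be random again. Put $\delta_0=\delta$ and $\delta_i=O_iP_i(a_i)H_i\delta_{i-1}$. The norms $\|\delta_i\|$ never increase. Since $a_i\in W_i(a_i)$, induction gives $\delta_i\in W_i(v_i)\cap v_i^\perp$.

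Call stage $i$ *light* if $R$ contains at most $d/b^2$ blocks of $O_i$. Then $W_i$ has dimension at most $2d/b$. At most $k/4$ stages are not light. So for at least $k/2-1$ indices $i\ge2$, both stages $i-1$ and $i$ are light.

Given $v_{i-1}$ and $a_i$, the matrix $H_i$ acts as a uniformly random isometry from $v_{i-1}^\perp$ to $a_i^\perp$. For fixed unit vectors $x,x'$ in these spaces, the spherical cap bound gives

$$\Pr\big(\langle x',H_ix\rangle>1/4\big)\le e^{-(d-1)/32}.$$

Take $1/4$-nets of the unit spheres of $W_{i-1}(v_{i-1})\cap v_{i-1}^\perp$ and $W_i(a_i)\cap a_i^\perp$, each of size at most $9^{2d/b}$. The norm of a bilinear form is at most twice its maximum over such nets. There are at most $4^{d/b}$ choices of read blocks in the two stages. So, except with probability

$$9^{4d/b}\,4^{d/b}\,e^{-(d-1)/32}\le e^{-d/50},$$

we have $\|\delta_i\|\le\|\delta_{i-1}\|/2$ for every $R$ in which both stages are light. Consequently,

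$$\mathbb E\max_R\|J_R\delta\|\le\big(2^{1-k/2}+ke^{-d/50}\big)\|\delta\|=O(N^{-6})\,\|\delta\| .$$

Integrate (6) along a half great circle from $u$ to $-u$, chosen independently of the matrices. Its length is $\pi\sqrt d$, so $\mathbb E|\Phi(u)-\Phi(-u)|=O(1/N)$. ∎

**The hard kernels.** Choose $t_0>0$ and $\varepsilon\in(0,1/2)$ with

$$\varphi(0)-\varphi(t_0)-4\varepsilon\varphi(0)-\varepsilon>\Delta . \tag{7}$$

Put $n=k\ell$, $J=2n+3k$ and $\gamma=\varepsilon\sqrt{\kappa/2}$. Let $d$ be the largest multiple of $b$ with $t_0^2J^3d\le\varepsilon\gamma^2N$. Then $D=\Theta(N/(L^2\ell^3))$.

Let $U_1,\dots,U_J$ be the sequence

$$\underbrace{I,\dots,I}_{n},\ \ H_1,O_1,I,\ \dots,\ H_k,O_k,I,\ \ \underbrace{I,\dots,I}_{n}.$$

Call the central $3k$ indices *middle* and the others *outer*. The feature space consists of tuples $\omega=(\omega_1,\dots,\omega_{J-1})$ of vectors in $\mathbb R^d$. With $\omega_0=\omega_J=0$, define $g_j=\omega_j-U_j\omega_{j-1}$. Let $\zeta_{j,a}$ be the vector with $\langle\zeta_{j,a},\omega\rangle=g_{j,a}$. Its squared norm is at most $2$.

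Put $f_0=u$ and $f_j=U_jf_{j-1}$. Thus $f_j=u$ on the first $n$ indices and $f_j=v$ on the last $n$. Telescoping gives, for every $\omega$,

$$\sum_{j=1}^J\langle f_j,g_j\rangle=0 . \tag{8}$$

For outer $j$, let $s_{j,a}=u_a$ if $j\le n$ and $s_{j,a}=\tilde u_a$ otherwise. If this has magnitude below $\varepsilon$, raise its magnitude to $\varepsilon$, keeping its sign, and call $(j,a)$ *clipped*. Let $\mu$ be the distribution on outer pairs proportional to $s_{j,a}^2$.

An example has a uniform label $y$ and an independent *type* $(j,a)$, drawn as follows.

- With probability $1-\varepsilon$, the type is drawn from $\mu$, and the feature vector is $y\gamma\zeta_{j,a}/s_{j,a}$.
- With probability $\varepsilon$, the type is a uniform middle pair, and the feature vector is $\gamma\zeta_{j,a}$.

All feature vectors have squared norm at most $\kappa$. Call the kernel *good* if the sign in $\tilde u$ is $-$, and *bad* if it is $+$.

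Call the parameters *regular* if $|v_a|\ge N^{-2}$ and $|\xi_a|\le N$ for all $a$, and

$$\sum_{j\text{ middle}}\ \sum_a f_{j,a}^2\,\mathbf 1\big[|f_{j,a}|>4\sqrt{\ln k}\,\big]\le dk^{-5}. \tag{9}$$

Each $f_j$ is uniform on the sphere of radius $\sqrt d$, so its coordinates have bounded densities and satisfy $\Pr(|f_{j,a}|>x)\le2e^{-x^2/2}$. The left side of (9) therefore has expectation $O(dk^{-7}\ln k)$. Hence the parameters are regular with high probability.

**Lemma 7.** *Fix regular parameters. With probability $1-N^{-\omega(1)}$ over the data, a good kernel has validation loss at most $\varphi(t_0)+2\varepsilon\varphi(0)+\varepsilon+o(1)$, and a bad kernel has validation loss at least $(1-2\varepsilon)\varphi(0)-o(1)$.*

*Proof.* Each combination of type and label has expected count $\Omega(N/(Jd))=\Omega(L^2)$ in both $T$ and $V$. By Chernoff bounds, with the stated probability all counts are within a factor $1\pm L^{-1/4}$ of their means. Since $\varphi\ge0$, the average training and validation losses of *every* $w$ are then within a factor $1\pm o(1)$ of its population loss.

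Write $\omega=\gamma w$. An outer type has margin $m_{j,a}=g_{j,a}/s_{j,a}$. Let $\rho_{j,a}=u_a/s_{j,a}$ on the first $n$ indices. On the last $n$, let $\rho_{j,a}=\pm v_a/s_{j,a}$, with the sign used in $\tilde u$. By regularity, $0\le\rho\le1+o(1)$, and $\rho=1+o(1)$ on unclipped pairs. Clipped pairs have $\mu$-mass at most $\varepsilon^2(1+o(1))\le\varepsilon$.

*Good kernel.* Take $\omega_j=t_0\min\{j,n,J-j\}f_j$. Then $m=t_0\rho$ on outer types, and $g_j=0$ for middle $j$. The population loss is at most $\varphi(t_0)+2\varepsilon\varphi(0)+o(1)$. Also $\|w\|^2\le t_0^2J^3d/\gamma^2\le\varepsilon N$. Comparing the trained predictor's objective with that of this $w$ gives the claim.

*Bad kernel.* Let $w$ be the trained predictor. We may assume that its population loss is at most $\varphi(0)$. Comparison with the zero predictor gives $\|w\|^2\le N\varphi(0)$, so $\sum_j\|g_j\|^2=O(J^3d)$.

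Convexity and nonnegativity imply

$$\varphi(x)+\varphi(-x)\ge\frac{\varphi(0)-\varphi(t_0)}{t_0}\,|x| .$$

Middle examples have features independent of their labels. Hence $\sum_{j\text{ middle}}\|g_j\|_1=O(kd)$. Split the entries of $f_j$ at $4\sqrt{\ln k}$, and use (9) and Cauchy–Schwarz for the large ones:

$$\Big|\sum_{j\text{ middle}}\langle f_j,g_j\rangle\Big|=O\big(kd\sqrt{\ln k}\big)+O\big(d\sqrt{J^3k^{-5}}\big)=o(nd).$$

We have $\sum s_{j,a}^2\ge(2-o(1))nd$, so (8) gives $\mathbb E_\mu[\rho m]=o(1)$. Jensen's inequality with weights $\rho$ now yields

$$\mathbb E_\mu\varphi(m)\ge(1-o(1))\;\mathbb E_\mu[\rho]\;\varphi\!\left(\frac{\mathbb E_\mu[\rho m]}{\mathbb E_\mu[\rho]}\right)\ge(1-\varepsilon)\varphi(0)-o(1).$$

Outer types have total probability $1-\varepsilon$, which proves the claim. ∎

**Lemma 8.** *Let $Q=\lfloor D^2/(800b)\rfloor$. For an algorithm that knows the labels and makes at most $Q$ evaluations, the acceptance probabilities on random good and bad kernels differ by at most $0.08+o(1)$.*

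*Proof.* We simulate the algorithm in the model of Lemma 6. The simulator samples all labels and types itself, since their distribution depends only on $u$ and $\tilde u$.

Call an example *hidden* if its type $(j,a)$ has $j$ at the position of some $O_i$. The feature vectors of all other examples are known to the simulator. Each block of $O_i$ defines a *cell*, consisting of the types $(j-1,a)$, $(j,a)$ and $(j+1,a)$ with $a$ in that block. A hidden example is orthogonal to every example outside its cell, and its squared norm is $2\gamma^2$. The cells of hidden examples are independent and uniform among the $D$ cells.

The simulator *opens* a hidden example, and reads its block, as soon as either of the following happens:

1. The example is evaluated against another example in the same cell.
2. The example has taken part in at least $D/2$ evaluations.

This lets the simulator answer every evaluation. The second rule opens at most $4Q/D$ examples.

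Consider an off-diagonal evaluation involving an unopened hidden example. Condition on the history, all parameters and the types of all other examples. The history only excludes the cells of this example's earlier partners. Its cell is therefore uniform among at least $D/2$ possibilities, and the first rule applies with probability at most $2/D$. Each application opens at most two examples.

The expected number of blocks read is thus at most $8Q/D$. Under either sign, the number exceeds $D/(4b)$ with probability at most $32bQ/D^2\le0.04$. Stop the simulation at that limit and apply Lemma 6. ∎

**Proof of Theorem 3.** Choose $i^*$ uniformly in $[M]$. Make kernel $i^*$ good and all others bad, with independent parameters conditioned on regularity. Each example has one label and $M$ independent types. By Lemma 7, (7) and $M\le N$, with high probability every learner other than $C_{i^*}$ is $\Delta$-suboptimal.

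Say that the algorithm *commits* to a kernel when it requests a $(Q+1)$-th evaluation of it or returns it. Let $\mathcal J$ consist of the first $\lfloor M/2\rfloor$ distinct kernels to which it commits, or all of them if there are fewer. When all $M$ kernels are bad, the average of $\Pr(i\in\mathcal J)$ over $i$ is at most $1/2$.

Whether $i\in\mathcal J$ can be decided with at most $Q$ evaluations of kernel $i$, by simulating the other kernels from the labels. Conditioning kernel $i$ on regularity changes its law by $o(1)$ in total variation. By Lemma 8, making kernel $i$ good therefore changes $\Pr(i\in\mathcal J)$ by at most $0.08+o(1)$. Hence $\Pr(i^*\in\mathcal J)\le0.58+o(1)$.

If $i^*\notin\mathcal J$, the algorithm either returns a bad kernel or spends more than $Q$ evaluations on each of $\lfloor M/2\rfloor$ bad kernels. So with probability at least $2/5$, it errs or has regret above $\lfloor M/2\rfloor Q$. By averaging, this holds on some fixed instance. Finally, $Q=\Theta(N^2/(L^4\ell^6))$. ∎
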